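# Long-memory proximal regularization for the saddle point dynamics with bounded time-varying delays

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study separable convex programs with Lipschitz inequality constraints, an optimal solution and a Slater point, solved by agents that only observe outdated queue lengths. We add one term to the proximal saddle point dynamics: a fractional derivative of the proximal center. With constant gains computed from local data and a local delay bound, the primal variables converge globally for all time-varying delays within those bounds, without smoothness or strict convexity. Their limit is an optimum that does not depend on the delays, and the queues stay bounded. Conversely, suppose the center is an average of past decisions with finite mean age, as in the original dynamics. Then for any fixed gains, an arbitrarily small delay destabilizes a linear program on a sufficiently long chain.**

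***Index Terms*—Convex optimization, saddle point dynamics, proximal method, time-varying delays, fractional derivative.**

## I. Introduction

In network resource allocation, the saddle point gradient dynamics of [1] have a physical meaning: the multiplier of a capacity constraint is a queue, and agents treat queue lengths as prices. Linear and piecewise linear costs, common in routing and load balancing, can make these dynamics oscillate. Goldsztajn and Paganini [2] removed the oscillations by letting each agent take a proximal step around a center $z$, which follows the decision $x$ through $\dot z=x-z$. They proved global convergence under instantaneous feedback.

In a real network, each agent sees each queue with its own delay, which is unknown and changes over time. Can a queue-based law with constant, locally chosen gains still solve a non-strictly convex program exactly?

We show that the answer depends on the memory of the center. We replace its equation by

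$$\tau\dot z+\tau^\alpha D^\alpha z=x-z,\qquad 0<\alpha<1, \tag{1}$$

where $\tau$ bounds the agent's own delays and $D^\alpha$ is the Caputo derivative. The center remains a fixed weighted average of past decisions, but its mean age becomes infinite. There are two main results.

- **Long memory suffices (Theorem 7).** Consider a solvable, separable convex program with Lipschitz inequality constraints and a Slater point. Under one local inequality per agent and one per queue, the decisions converge for all measurable delays within the bounds. The limit is the optimum nearest to the initial center in a weighted norm. The queues approach the set of optimal multipliers, and the time-averaged cost error and infeasibility are $O(T^{-\alpha})$.
- **Long memory is necessary among averaging rules (Theorem 8).** If the mean age is finite, no gains independent of the network size give a positive delay margin on all chains. This applies to the dynamics of [2].

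The key step is Theorem 5. It bounds the velocity of the dynamics by the size of an additive disturbance, with a constant that depends only on $\alpha$. Delays cause disturbances proportional to the velocity, so a small gain argument applies.

After a review of the literature, Section II states the problem and Section III analyzes the dynamics. Section IV proves the converse, Section V treats load balancing, and Section VI concludes. Well-posedness is proved in the Appendix.

### A. Background and prior work

Decentralized conditions for *local* stability under heterogeneous delays are classical in congestion control [3] and multipath routing [4]. Global conditions for a class of congestion controllers appear in [5]. For load balancing with latencies, [6] proves local stability of a gradient scheme and leaves its global stability open. In [7] the method of [2] is applied to setup delays, which are modeled as first-order lags; there the multipliers are virtual queues updated without delay.

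For bounded time-varying delays, exact convergence of dual and primal-dual methods with constant steps is proved in [8]–[10] under *strong* convexity. Without it, [12] tunes the step to the time horizon. The method of [11] tolerates unbounded delays, but it solves a Tikhonov approximation and requires all agents to hold the same multipliers.

Exact methods without strong convexity exist in other architectures. They exchange scattering variables [13], perform a coordinating projection [14], or update edge variables in random order [15]. Here each multiplier must be a queue driven by its aggregate load, and agents receive nothing else. We know of no earlier result in this architecture that gives exact global convergence for our class of problems and delays with constant local gains.

Several of our tools are borrowed. Bounding delay errors by recent motion is the standard argument for partially asynchronous gradient methods [16, Ch. 7]. The two quadratic forms in Theorem 5 are weighted versions of the Popov and Zames–Falb multipliers [17]. The chain inequality for $D^\alpha$ is known [18], and row and column scalings like ours appear in [3], [21]. Fractional gradient flows and monotone Volterra equations without delays are studied in [19], [20], and nearest-point limits are familiar from Halpern's anchoring method. Theorem 8 is related to the scale fragility of higher-order consensus [22].

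## II. Problem formulation and regularization

There are $N$ agents with variables $x_i\in\mathbb R^{n_i}$, and $M$ constraints:

$$\text{minimize } f(x):=\sum_i f_i(x_i),\quad\text{subject to } g_l(x):=\sum_i g_{li}(x_i)\le0\quad\forall\,l. \tag{2}$$

We write $|\cdot|$ for the Euclidean norm and assume the following throughout.

- **(A1)** Each $f_i:\mathbb R^{n_i}\to\mathbb R\cup\{\infty\}$ is closed, proper and convex.
- **(A2)** Each $g_{li}:\mathbb R^{n_i}\to\mathbb R$ is convex, and is $a_{li}$-Lipschitz on $\operatorname{dom}f_i$. We take $a_{li}=0$ when $g_{li}$ is constant.
- **(A3)** The optimal set $X^*$ is nonempty, and $g(x^s)<0$ for some $x^s\in\operatorname{dom}f$.

Let $f^*$ be the optimal value. By (A3), the set $\mathcal N^*$ of $\hat\nu\ge0$ with $f+\hat\nu^Tg\ge f^*$ is nonempty [23, Sec. 28]. The saddle points are the elements of $X^*\times\mathcal N^*$.

We use the regularization of [2], with a weight $\rho_i>0$ for each agent. Let $g^i=(g_{1i},\dots,g_{Mi})$.

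*Definition 1:* For $p\in\mathbb R^M_+$, let $\bar x_i(z_i,p)$ be the minimizer of

$$f_i(x_i)+p^Tg^i(x_i)+\frac{\rho_i}{2}|x_i-z_i|^2 .$$

For $\nu\ge0$, let $\bar x(z,\nu)=(\bar x_i(z_i,\nu))_i$. The *reduced Lagrangian* $\bar L(z,\nu)$ is the sum of the corresponding minimum values.

The optimality condition for $x_i=\bar x_i(z_i,p)$ is

$$f_i(y)+p^Tg^i(y)\ge f_i(x_i)+p^Tg^i(x_i)+\rho_i(z_i-x_i)^T(y-x_i)\quad\forall\,y. \tag{3}$$

The next result is essentially [2, Proposition 1 and Theorem 2], with the constants we need.

*Proposition 1:* Let $\Delta$ denote differences between two arguments $(z_i,p)$ and $(z_i',p')$. Then

$$\rho_i\,\Delta\bar x_i^T(\Delta\bar x_i-\Delta z_i)+\Delta p^T\Delta g^i(\bar x_i)\le0, \tag{4}$$

$$|\Delta\bar x_i|\le|\Delta z_i|+\rho_i^{-1}\sum_l a_{li}|\Delta p_l|. \tag{5}$$

On $\{\nu\ge0\}$, $\bar L$ is convex in $z$, concave in $\nu$ and continuously differentiable, with

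$$\frac{\partial\bar L}{\partial z_i}=\rho_i(z_i-\bar x_i),\qquad\frac{\partial\bar L}{\partial\nu}=g(\bar x). \tag{6}$$

*Proof:* Write (3) for each minimizer, with $y$ equal to the other one, and add. This gives (4), and (5) follows by (A2). Convexity is preserved by partial minimization, and a minimum of affine functions is concave.

Let $L(x,w)$ be the sum of the minimized functions, with $w=(z,\nu)$. Then $\bar L(w')-\bar L(w)$ lies between the values of $L(x,w')-L(x,w)$ at $x=\bar x(w')$ and at $x=\bar x(w)$. This difference does not involve $f$, and $\bar x$ is continuous, so (6) follows. ∎

## III. Saddle point dynamics

Agent $i$ sees queue $l$ with a backward delay $d^b_{li}(t)$, and acts on it with a forward delay $d^f_{li}(t)$. These are arbitrary Borel functions with values in $[0,\tau_i]$, and the agent only knows $\tau_i>0$. The model includes constant transport delays, irregular sampling, reordered messages and bounded runs of lost messages.

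Fix $\alpha\in(0,1)$. Let $k(t)=t^{-\alpha}/\Gamma(1-\alpha)$ and $D^\alpha z=k*\dot z$, where $*$ is convolution over $[0,t]$. Let $[\beta]_\nu^+$ equal $\beta$ if $\nu>0$ and $\max\{\beta,0\}$ if $\nu=0$. The dynamics are

$$x_i(t)=\bar x_i\Big(z_i(t),\big(\nu_l(t-d^b_{li}(t))\big)_l\Big), \tag{7a}$$

$$\tau_i\dot z_i+\tau_i^\alpha D^\alpha z_i=x_i-z_i, \tag{7b}$$

$$\dot\nu_l=\kappa_l\Big[\sum_i g_{li}\big(x_i(t-d^f_{li}(t))\big)\Big]^+_{\nu_l}. \tag{7c}$$

Thus $\nu_l/\kappa_l$ is a fluid queue, with $\kappa_l>0$. Let $\bar\tau=\max_i\tau_i$. The initial data are $z(0)=z^0$ and bounded Borel histories $\nu\ge0$ on $[-\bar\tau,0]$ and $x\in\operatorname{dom}f$ on $[-\bar\tau,0)$.

For a constant $\varepsilon$ to be specified, our gain conditions are

$$\kappa_l\sum_i a_{li}\le1\quad\forall\,l,\qquad\quad\tau_i\sum_l a_{li}\le\varepsilon\rho_i\quad\forall\,i. \tag{8}$$

Each inequality involves the data of a single queue or a single agent.

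### A. Background: fractional derivatives, existence of solutions

Let $\psi(t)=E_{1-\alpha}(-t^{1-\alpha})$, where $E_{1-\alpha}$ is the Mittag-Leffler function. The function $\psi$ is absolutely continuous and decreases from $1$ to $0$. Moreover [24],

$$\psi+k*\psi=1,\qquad\psi(t)\le C(1+t)^{\alpha-1}. \tag{9}$$

Hence, for locally bounded $\varphi$ and locally Lipschitz $q$,

$$\dot q+D^\alpha q=\varphi\iff q=q(0)+\psi*\varphi. \tag{10}$$

In that case $\dot q=\varphi+\dot\psi*\varphi$, so $|\dot q(t)|\le2\sup_{[0,t]}|\varphi|$. The same holds for $\dot q+\tau^{\alpha-1}D^\alpha q=\varphi$, with the kernel $\psi(\cdot/\tau)$.

We will treat the delays as a locally bounded disturbance $b=(b^z,b^\nu)$ acting on the undelayed system

$$\dot z_i+\tau_i^{\alpha-1}D^\alpha z_i=\frac{\bar x_i(z_i,\nu)-z_i}{\tau_i}+b_i^z,\qquad\dot\nu_l=\big[\kappa_lg_l(\bar x(z,\nu))+b_l^\nu\big]^+_{\nu_l}. \tag{11}$$

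*Proposition 2:* Systems (7) and (11) have unique solutions on $[0,\infty)$ with $(z,\nu)$ locally Lipschitz, the equations holding almost everywhere. On bounded intervals, the solution of (7) is Lipschitz in the initial data for the supremum norm, uniformly over the delays.

The proof is in the Appendix.

### B. Lyapunov function and drift

Until Theorem 7 we work with a solution $w=(z,\nu)$ of (11), and we do not assume (8). Define

$$\langle w,w'\rangle=\sum_i\rho_i\tau_i\,z_i^Tz_i'+\sum_l\frac{\nu_l\nu_l'}{\kappa_l},\qquad\|z\|_\alpha^2=\sum_i\rho_i\tau_i^\alpha|z_i|^2 .$$

We write $\|\cdot\|$ for the norm of this inner product, and use the same weights for sub-blocks of $w$.

Fix a saddle point $(\hat x,\hat\nu)$. Let $\tilde w=(\tilde z,\tilde\nu)=(z-\hat x,\nu-\hat\nu)$ and $\bar x=\bar x(w)$. Define $F=(u,v)$ by $u_i=(\bar x_i-z_i)/\tau_i$ and $v=\dot\nu-b^\nu$. Almost everywhere,

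$$v_l=\kappa_l\big(g_l(\bar x)+\eta_l\big),\qquad\eta_l\ge0,\qquad\eta_l\nu_l=\eta_l\dot\nu_l=0, \tag{12}$$

since $\dot\nu_l=0$ at almost every time where $\nu_l=0$. Finally, set

$$y=(\bar x-\hat x,\tilde\nu),\quad G_0=-\langle y,F\rangle,\quad G=-\langle\tilde w,F\rangle,\quad\ell=\bar L(w)-f^*.$$

*Lemma 3:* For $t,t'$ outside a null set,

$$\langle y(t)-y(t'),F(t)-F(t')\rangle\le0,\qquad0\le G_0\le G, \tag{13a}$$

$$\langle v,\tilde\nu\rangle\le\ell\le-\langle u,\tilde z\rangle,\qquad\dot\ell=\langle v,\dot\nu\rangle-\langle u,\dot z\rangle. \tag{13b}$$

*Proof:* Sum (4) over $i$ and add $\Delta\nu^T\Delta\eta\le0$ to get the first inequality. The same argument compares $w(t)$ with the saddle point, where $\bar x=\hat x$, $\eta=-g(\hat x)$ and $F=0$. It gives $G_0\ge0$. Also, $G-G_0=\sum_i\rho_i|\bar x_i-z_i|^2$.

Since $\bar L(\hat x,\nu)\le f^*\le\bar L(z,\hat\nu)$, Proposition 1 yields

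$$\ell\le\bar L(z,\nu)-\bar L(\hat x,\nu)\le-\langle u,\tilde z\rangle,\qquad\ell\ge\bar L(z,\nu)-\bar L(z,\hat\nu)\ge g(\bar x)^T\tilde\nu.$$

The last term is at least $\langle v,\tilde\nu\rangle$ because $\eta^T\tilde\nu\le0$. The formula for $\dot\ell$ follows from (6) and (12). ∎

*Proposition 4:* Let $V=\frac12\|\tilde w\|^2$ and $\phi=\frac12\|\tilde z\|_\alpha^2$. Then

$$\dot V+D^\alpha\phi+\frac k2\|z-z^0\|_\alpha^2+G\le\langle\tilde w,b\rangle\quad\text{a.e.}, \tag{14}$$

$$V(T)+\int_0^TG\le V(0)+\phi(0)\int_0^Tk+\int_0^T\|\tilde w\|\,\|b\|. \tag{15}$$

*Proof:* By (11), $\dot V+\langle\tilde z,D^\alpha z\rangle_\alpha+G=\langle\tilde w,b\rangle$. For locally Lipschitz $q$, integration by parts gives

$$D^\alpha q(t)=k(t)\big(q(t)-q(0)\big)+\int_0^t|\dot k(h)|\big(q(t)-q(t-h)\big)\,dh.$$

Apply this to $z$ and to $\phi$, and use the identity

$$\langle\tilde z(t),z(t)-z(t')\rangle_\alpha=\phi(t)-\phi(t')+\tfrac12\|z(t)-z(t')\|_\alpha^2.$$

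This proves (14). Integrating gives (15), because $\int_0^TD^\alpha\phi=(k*\phi)(T)-\phi(0)\int_0^Tk$. ∎

### C. A gain bound independent of the problem

From now on $\gamma=\alpha^2$, so that $2\alpha-1<\gamma<\alpha$.

*Theorem 5:* There is a constant $K_\alpha$, depending only on $\alpha$, such that every solution of (11) satisfies, for all $T\ge1$,

$$\int_1^T(1+t)^\gamma\|\dot w\|^2dt\le K_\alpha\Big(V(0)+\phi(0)+\int_0^T(1+t)^\gamma\|b\|^2dt\Big). \tag{16}$$

*Proof:* Let $R$ be the quantity in parentheses, and write $\lesssim$ for inequality up to a factor depending only on $\alpha$.

By causality we may set $b=0$ after time $T$. Then $w$ grows at most polynomially, by (15). By (5), (6), (10) and (11), so do $F$, $\dot w$, $y$, $\dot y$, $\ell$ and $\dot\ell$. All Laplace transforms below therefore converge for $\operatorname{Re}s>0$.

For $\sigma>0$ let $I_\sigma[q]=\int_0^\infty e^{-2\sigma t}q(t)\,dt$. If $q\ge0$ and $p>0$, then

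$$\int_0^\infty\sigma^{p-1}e^{-2\sigma}I_\sigma[q]\,d\sigma=2^{-p}\,\Gamma(p)\int_0^\infty(1+t)^{-p}q(t)\,dt. \tag{17}$$

**Claim I:**

$$\mathcal E:=\int_0^\infty\big[(1+t)^{\gamma-2}V+(1+t)^{\gamma-1-\alpha}\phi+(1+t)^{\gamma-1}G\big]dt\lesssim R.$$

Applying $I_\sigma$ to (14) gives

$$I_\sigma\big[2\sigma V+(2\sigma)^\alpha\phi+G\big]\le V(0)+(2\sigma)^{\alpha-1}\phi(0)+I_\sigma\big[\|\tilde w\|\,\|b\|\big].$$

Integrate against $\sigma^{-\gamma}e^{-2\sigma}d\sigma$. By (17) and $\gamma<\alpha$,

$$\mathcal E\lesssim V(0)+\phi(0)+\int_0^T(1+t)^{\gamma-1}\|\tilde w\|\,\|b\|\,dt<\infty.$$

Cauchy–Schwarz gives $\mathcal E\lesssim R+\sqrt{\mathcal ER}$, which proves the claim.

Now fix $\sigma>0$ and put $(\zeta,\chi)=(t\tilde z,t\tilde\nu)$. All signals multiplied by $t$ are extended by zero to $t<0$.

**Claim II:**

$$\mathcal P:=I_\sigma\big[\langle tv,\dot\chi\rangle-\langle tu,\dot\zeta-2\sigma\zeta\rangle\big]\le I_\sigma[tG].$$

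Let $\ell_-\le\ell\le\ell_+$ be the bounds in (13b), so that $G=\ell_+-\ell_-$. Expanding and integrating by parts,

$$\mathcal P=I_\sigma\big[t^2\dot\ell+t(\ell_++\ell_-)-2\sigma t^2\ell_+\big]=I_\sigma\big[2\sigma t^2(\ell-\ell_+)+t(\ell_++\ell_--2\ell)\big]\le I_\sigma[tG].$$

**Claim III:** With $\Delta_hq(t)=q(t)-q(t-h)$,

$$\mathcal M:=\int_0^\infty I_\sigma\big[\langle\Delta_h(tF),\Delta_h(ty)\rangle\big]\frac{dh}{h^2}\le\frac{I_\sigma[G]}{2\sigma}.$$

Absolute convergence of the outer integral is checked in Claim IV. Let $t'=\max\{t-h,0\}$. The inner product equals

$$tt'\langle F(t)-F(t'),y(t)-y(t')\rangle-(t-t')\big(tG_0(t)-t'G_0(t')\big).$$

The first term is non-positive by (13a). Shifting the integration variable in the last term,

$$I_\sigma\big[\langle\Delta_h(tF),\Delta_h(ty)\rangle\big]\le I_\sigma\big[t\big(he^{-2\sigma h}-\min\{t,h\}\big)G_0\big]\le h^2e^{-2\sigma h}I_\sigma[G].$$

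The last step holds because the factor multiplying $G_0$ is non-positive for $t\ge h$, and at most $h^2e^{-2\sigma h}$ for $t<h$. Integration in $h$ proves the claim.

**Claim IV:**

$$I_\sigma\big[t^2\|\dot w\|^2\big]\lesssim I_\sigma\Big[t^2\|b\|^2+V+\sigma^{\alpha-1}\big(\phi+\phi(0)\big)+\big(t+\sigma^{-1}\big)G\Big]. \tag{18}$$

Write $s=\sigma+j\omega=|s|e^{j\theta}$ with $|\theta|<\pi/2$, and put $q_i=\tau_is$. Let $P,Q,U,B,H$ be the Laplace transforms at $s$ of

$$\dot\zeta,\qquad\dot\chi,\qquad tu,\qquad tb+\tilde w,\qquad\alpha\tilde z+(1-\alpha)\tilde z(0),$$

respectively. Differentiating the transform of $D^\alpha z$ with respect to $s$ gives

$$tD^\alpha z=k*\big(\dot\zeta-\alpha\tilde z-(1-\alpha)\tilde z(0)\big).$$

Multiplying the first equation of (11) by $t$, we obtain

$$U_i=(1+q_i^{\alpha-1})P_i-A_i,\qquad A_i:=B_i^z+q_i^{\alpha-1}H_i.$$

The transform of $tv$ is $Q-B^\nu$. That of $ty$ has blocks $P_i/s+\tau_iU_i$ and $Q/s$.

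Define $m(s)=\int_0^\infty|1-e^{-sh}|^2h^{-2}dh$. On $\operatorname{Re}s\ge0$ we have $|1-e^{-sh}|\le\min\{2,|s|h\}$. Hence $m$ is continuous there, homogeneous of degree one, and positive away from zero. It follows that

$$m_0|s|\le m(s)\le4|s|$$

for an absolute constant $m_0>0$. Both $e^{-\sigma t}tF$ and $e^{-\sigma t}\frac{d}{dt}(ty)$ are square integrable. So the upper bound and Parseval's identity show that $\mathcal M$ converges absolutely, and that the integrals in $h$ and $\omega$ may be exchanged.

Choose $\lambda=4/(m_0\cos\frac{\alpha\pi}{2})$ and put $\mu=\lambda m(s)/|s|$. Then $4\le\mu\cos\frac{\alpha\pi}2$ and $\mu\le4\lambda$. Extend $\langle\cdot,\cdot\rangle$ to complex vectors, linearly in the first argument. By Parseval's identity and $s-2\sigma=-\bar s$, the quantity $2\pi(\mathcal P+\lambda\mathcal M)$ is the integral over $\omega$ of

$$\operatorname{Re}\big[(1+\mu e^{j\theta})\langle Q-B^\nu,Q\rangle\big]+\sum_i\Big\{\operatorname{Re}\big[(e^{2j\theta}+\mu e^{j\theta})\langle U_i,P_i\rangle\big]+\mu|q_i|\,\|U_i\|^2\Big\}. \tag{19}$$

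Let $K=5+4\lambda$. The first term of (19) is at least

$$\|Q\|^2-K\|B^\nu\|\,\|Q\|\ge\tfrac12\|Q\|^2-K^2\|B^\nu\|^2.$$

In the $i$-th summand, substitute for $U_i$ in the inner product. The term containing $A_i$ is at least $-(1+\mu)\|A_i\|\,\|P_i\|$. The coefficient of $\|P_i\|^2$ is

$$\cos2\theta+\mu\cos\theta+|q_i|^{\alpha-1}\big(\cos((1+\alpha)\theta)+\mu\cos(\alpha\theta)\big)\ge-1+3|q_i|^{\alpha-1}.$$

This is the step where the fractional term is essential. There are two cases.

- If $|q_i|\le1$, the coefficient is at least $1+|q_i|^{\alpha-1}$.
- If $|q_i|>1$, we also use the last term of (19). Since $\operatorname{Re}q_i^{\alpha-1}\ge0$, we have $\|U_i\|\ge\|P_i\|-\|A_i\|$. Hence $\mu|q_i|\,\|U_i\|^2\ge2\|P_i\|^2-4\|A_i\|\,\|P_i\|$.

In both cases the summand is at least

$$(1+|q_i|^{\alpha-1})\|P_i\|^2-K\|A_i\|\,\|P_i\|\ge\tfrac12\|P_i\|^2-K^2\|B_i^z\|^2-K^2(\tau_i\sigma)^{\alpha-1}\|H_i\|^2,$$

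by Young's inequality and $|q_i|\ge\tau_i\sigma$. Returning to the time domain,

$$I_\sigma\big[\|(\dot\zeta,\dot\chi)\|^2\big]\le2(\mathcal P+\lambda\mathcal M)+2K^2I_\sigma\Big[\|tb+\tilde w\|^2+2\sigma^{\alpha-1}\big(\phi+\phi(0)\big)\Big].$$

Since $t\dot w=(\dot\zeta,\dot\chi)-\tilde w$, Claims II and III give (18).

Finally, integrate (18) against $\sigma^{1-\gamma}e^{-2\sigma}d\sigma$. By (17) and Claim I,

$$\int_0^\infty t^2(1+t)^{\gamma-2}\|\dot w\|^2dt\lesssim R+\mathcal E+\phi(0)\int_0^\infty(1+t)^{\gamma-1-\alpha}dt\lesssim R.$$

For $t\ge1$ the weight on the left is at least $(1+t)^\gamma/4$. ∎

### D. Limit points and convergence

Let $x^*$ be the point of the closed convex set $X^*$ that is nearest to $z^0$ in $\|\cdot\|_\alpha$. We measure the error of a decision by

$$\operatorname{err}(x)=|f(x)-f^*|+\sum_l\max\{g_l(x),0\}.$$

The constants $C,c>0$ below may depend on the problem.

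*Proposition 6:* Suppose that $\int_0^\infty(1+t)^\gamma\|b\|^2dt<\infty$. Then the solution of (11) is bounded, all its limit points are saddle points, and $z(t)\to x^*$. Moreover, $\int_0^T\operatorname{err}(\bar x)\,dt=O(T^{1-\alpha})$.

*Proof:* Let $r=\|\dot w\|+\|b\|$. By Theorem 5, $\int_0^\infty(1+t)^\gamma r^2<\infty$. In particular $\int_{t-S}^tr\to0$ for each fixed $S$. By Cauchy–Schwarz,

$$(\psi*r)(t)^2\le\int_0^t\frac{\psi(t-h)^2}{(1+h)^\gamma}\,dh\int_0^\infty(1+h)^\gamma r(h)^2\,dh\longrightarrow0. \tag{20}$$

Indeed, splitting at $t/2$ and using (9), the first integral is $O(t^{2\alpha-1-\gamma}+t^{-\gamma}\log t)$.

Since $|\dot V|+|\dot\phi|\le C\|\tilde w\|r$, inequality (14) gives

$$\dot\phi+D^\alpha\phi\le-\tfrac k2\|z-z^0\|_\alpha^2+C\|\tilde w\|r.$$

As $\psi\ge0$, it follows from (10) that

$$\phi\le\phi(0)-\psi*\big(\tfrac k2\|z-z^0\|_\alpha^2\big)+C\,\psi*\big(\|\tilde w\|r\big). \tag{21}$$

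*Boundedness.* Use $x^s$ as a trial point in the definition of $\bar L$. Together with (13b) and $\|v\|\le r$, this gives

$$-r\|\tilde\nu\|\le\ell\le C(1+\phi)-2c\|\tilde\nu\|.$$

So $\|\tilde\nu\|\le C(1+\phi)$ at almost every time where $r\le c$. For large $t$ we have $\int_{t-1}^tr<c$. Then $[t-1,t]$ contains such a time, and $\nu$ varies by less than $c$ on this interval. With $\Phi(t)=\max_{[0,t]}\phi$, we conclude that

$$\|\tilde w(t)\|\le C\big(1+\Phi(t)\big)\quad\forall\,t\ge0. \tag{22}$$

By (20)–(22), $\phi(t)\le\phi(0)+\frac12(1+\Phi(t))$ for large $t$. Hence $\Phi$ and $w$ are bounded.

*Limit points.* Split the convolution $k*\dot z$ at lag $S$, and integrate its tail by parts. For $t>S+1$ this gives

$$\int_{t-1}^t\|D^\alpha z\|\le\Big(\int_0^Sk\Big)\int_{t-1-S}^tr+2k(S)\sup\|\tilde z\|.$$

Let $t\to\infty$ and then $S\to\infty$. By (11), $\int_{t-1}^t\|F\|\to0$.

Suppose $w(t_n)\to(z_\infty,\nu_\infty)$ with $t_n\to\infty$. Choose $t_n'\in[t_n-1,t_n]$ such that (12) holds at $t_n'$ and $F(t_n')\to0$. Then $w(t_n')$ has the same limit, and so

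$$\bar x(z_\infty,\nu_\infty)=z_\infty,\qquad g(z_\infty)\le0,\qquad\nu_\infty^Tg(z_\infty)=0.$$

By (3), $z_\infty$ minimizes $f+\nu_\infty^Tg$. Thus $(z_\infty,\nu_\infty)$ is a saddle point.

*Identification of the limit.* The reference saddle point was arbitrary, so take $\hat x=x^*$. All limit points of $z$ lie in $X^*$, hence

$$\liminf_{t\to\infty}\tfrac12\|z-z^0\|_\alpha^2\ge\tfrac12\|x^*-z^0\|_\alpha^2=\phi(0).$$

The measure $\psi(t-h)k(h)\,dh$ on $[0,t]$ has total mass $1-\psi(t)\to1$, and its mass on any fixed bounded interval tends to zero. So the first convolution in (21) has lower limit at least $\phi(0)$. The second tends to zero by (20). Therefore $\phi\to0$.

*Rate.* By (12) and (13b),

$$-\langle v,\hat\nu\rangle\le-\hat\nu^Tg(\bar x)\le f(\bar x)-f^*\le\ell-\langle v,\nu\rangle\le G-\langle v,\hat\nu\rangle.$$

Also $g_l(\bar x)\le v_l/\kappa_l$, so $\operatorname{err}(\bar x)\le G+Cr$. Cauchy–Schwarz gives $\int_0^Tr=O(T^{(1-\gamma)/2})$, which is $O(T^{1-\alpha})$. Then (15) gives $\int_0^TG=O(T^{1-\alpha})$. ∎

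We can now return to the delayed dynamics and prove the main result.

*Theorem 7:* Assume (A1)–(A3), and let (8) hold with $\varepsilon=\min\{1/2,\,1/(32K_\alpha)\}$. For all Borel delays $d^b_{li},d^f_{li}$ with values in $[0,\tau_i]$, the solutions of (7) satisfy the following.

(a) For all initial data, $x(t)$ and $z(t)$ converge to $x^*$. The multipliers $\nu(t)$ are bounded, and their distance to $\mathcal N^*$ tends to zero.

(b) For all initial data, $\frac1T\int_0^T\operatorname{err}(x(t))\,dt=O(T^{-\alpha})$.

(c) For each saddle point $(\hat x,\hat\nu)$ there are $C,\delta_0>0$, independent of the delays, with the following property. If the initial data for $(x,z,\nu)$ are uniformly within $\delta\le\delta_0$ of $(\hat x,\hat x,\hat\nu)$, then $|z(t)-\hat x|\le C\sqrt\delta$ for all $t\ge0$.

*Proof:* The solution of (7) solves (11) with

$$b_i^z=\frac{x_i-\bar x_i}{\tau_i},\qquad b_l^\nu=\kappa_l\sum_i\Big[g_{li}\big(x_i(t-d^f_{li}(t))\big)-g_{li}(\bar x_i(t))\Big].$$

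Let $J_i[q](t)$ be the mean of $q$ over $[t-2\tau_i,t]$. Take $t\ge2\bar\tau$ and $t'\in[t-\tau_i,t]$. The prices that determine $x_i(t')$ date from $[t-2\tau_i,t]$, so (5) gives

$$|x_i(t')-\bar x_i(t)|\le|z_i(t')-z_i(t)|+\pi_i,\qquad\pi_i:=\frac{2\tau_i}{\rho_i}\sum_la_{li}J_i\big[|\dot\nu_l|\big].$$

By Cauchy–Schwarz and (8),

$$|z_i(t')-z_i(t)|^2\le4\tau_i^2J_i\big[|\dot z_i|^2\big],\qquad\frac{\rho_i}{\tau_i}\pi_i^2\le4\varepsilon\sum_la_{li}J_i\big[\dot\nu_l^2\big],$$

and likewise

$$\|b^z\|^2\le\sum_i\frac{\rho_i}{\tau_i}\pi_i^2,\qquad\|b^\nu\|^2\le\sum_{l,i}a_{li}\Big(8\tau_i^2J_i\big[|\dot z_i|^2\big]+2\pi_i^2\Big).$$

Using $\sum_la_{li}\le\varepsilon\rho_i/\tau_i$ and $\varepsilon\le1/2$, we arrive at

$$\|b\|^2\le8\varepsilon\sum_iJ_i\Big[\rho_i\tau_i|\dot z_i|^2+\sum_la_{li}\dot\nu_l^2\Big]. \tag{23}$$

Let $t_0=1+4\bar\tau$. For $t\ge t_0$ the averaging windows lie in $[1,\infty)$, and the weight $(1+t)^\gamma$ varies on each by at most a factor of two. Fubini's theorem and $\sum_ia_{li}\le1/\kappa_l$ yield

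$$\int_{t_0}^T(1+t)^\gamma\|b\|^2\le16\varepsilon\int_1^T(1+t)^\gamma\|\dot w\|^2.$$

Insert this in (16), use $16\varepsilon K_\alpha\le1/2$, and let $T\to\infty$:

$$\int_1^\infty(1+t)^\gamma\|\dot w\|^2\le2K_\alpha\Big(V(0)+\phi(0)+\int_0^{t_0}(1+t)^\gamma\|b\|^2\Big)<\infty. \tag{24}$$

So $b$ satisfies the hypothesis of Proposition 6. Also $b(t)\to0$ by (23), and hence $x-\bar x\to0$. Since $w$ is bounded and $\bar x=z$ at each of its limit points, $\bar x-z\to0$ as well. This proves (a).

Both $x_i(t)$ and $\bar x_i(t)$ satisfy (3), with bounded prices and centers. Testing each inequality with the other point gives $|f(x)-f(\bar x)|\le C|x-\bar x|\le C\|b\|$. The same bound holds for $g$, by (A2). Since $\int_0^T\|b\|=O(T^{1-\alpha})$, part (b) follows from Proposition 6.

For (c), compare with the constant solution. By Proposition 2, for $\delta\le1$ we have $\|\tilde w\|+\|b\|\le C\delta$ and $\|\dot w\|\le C$ on $[0,t_0+1]$. Then (24) and the display preceding it give $\int_1^\infty(1+t)^\gamma r^2\le C\delta^2$. For small $\delta$ this implies $\int_{t-1}^tr<c$ for all $t\ge2$, so (22) holds with a uniform constant.

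Split the last convolution in (21) at time $1$. The first integral in (20) is bounded in $t$, so we obtain $\Phi\le C\delta(1+\Phi)$. Hence $\Phi\le C\delta$ for small $\delta$. ∎

*Remark 1:* Even when (2) has many solutions, the limit $x^*$ depends neither on the realized delays nor on the initial queues. If the optimal multiplier is unique, then $\nu(t)$ also converges.

## IV. Necessity of long memory

Replace (7b) by a general *averaging rule*

$$z_i(t)=\int_0^\infty x_i(t-h)\,\varpi(dh), \tag{25}$$

where $\varpi$ is a probability measure on $(0,\infty)$, with Laplace transform $\hat\varpi$. Its *mean age* is $\bar h=\int h\,\varpi(dh)$. The initial data now include a bounded past for $x$.

The rule of [2] is (25) with $\varpi$ exponential. Our rule (7b) is also of this form, if the past of $x_i$ in (25) is taken to be $z_i^0$. Indeed, $1/(1+\tau_is+(\tau_is)^\alpha)$ is completely monotone, equals one at zero and vanishes at infinity, so it is the transform of such a measure [25]. That measure has infinite mean.

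*Example 1:* Consider the linear program with $n$ scalar agents

$$\text{minimize }x_n,\quad\text{subject to }x_{l-1}-x_l\le0,\quad l=1,\dots,n, \tag{26}$$

where $x_0:=0$. It satisfies (A1)–(A3), and its only saddle point is $\hat x=0$, $\hat\nu=(1,\dots,1)$. Apart from the two ends, all agents have the same local data for every $n$, and so do all queues. With a common delay bound, a local design therefore gives them common parameters $\rho,\kappa,\varpi$ that do not depend on $n$.

*Theorem 8:* Fix $\rho,\kappa>0$, an averaging rule with $\bar h<\infty$, and any $d>0$. Apply (7a), (25) and (7c) to (26), with $d^b_{ii}\equiv d$ and all other delays zero. For every sufficiently large $n$ the saddle point is unstable. Specifically, there is $c>0$ such that $|z_1|$ reaches $c$ from initial data arbitrarily close to the saddle point in the supremum norm.

*Proof:* Put $\nu_{n+1}\equiv1$. While the queues are positive, the dynamics are (25) and

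$$\rho(x_i-z_i)=\nu_i(t-d)-\nu_{i+1}(t),\qquad\dot\nu_i=\kappa(x_{i-1}-x_i).$$

We look for modes $x_i=X_ie^{st}$, $\nu_i=1+Y_ie^{st}$ with $\operatorname{Re}s>0$. With $\Psi(s)=\rho(1-\hat\varpi(s))$ and $\Theta(s)=s/\kappa$, the equations become

$$\begin{pmatrix}X_i\\Y_{i+1}\end{pmatrix}=\mathsf T(s)\begin{pmatrix}X_{i-1}\\Y_i\end{pmatrix},\qquad\mathsf T=\begin{pmatrix}1&-\Theta\\-\Psi&e^{-sd}+\Psi\Theta\end{pmatrix}, \tag{27}$$

with $X_0=Y_{n+1}=0$. A mode with $Y_1=1$ exists exactly when $[\mathsf T(s)^n]_{22}=0$.

By dominated convergence, $\Psi(s)/s\to\rho\bar h$ as $s\to0$ in the right half-plane. Therefore, locally uniformly on $\operatorname{Re}\xi>0$,

$$\mathsf T(\xi/n)^n\longrightarrow e^{\xi S},\qquad S=\begin{pmatrix}0&-1/\kappa\\-\rho\bar h&-d\end{pmatrix}.$$

The matrix $S$ has real eigenvalues $\beta_+>0>\beta_-$ with $\beta_++\beta_-=-d$, and

$$[e^{\xi S}]_{22}=\frac{\beta_+e^{\xi\beta_+}-\beta_-e^{\xi\beta_-}}{\beta_+-\beta_-}.$$

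This function is not identically zero, and it vanishes at

$$\xi_0=\frac{\log(1+d/\beta_+)+j\pi}{\beta_+-\beta_-},\qquad\operatorname{Re}\xi_0>0.$$

By Hurwitz's theorem, for all large $n$ there is a mode at some $s_n$ with $ns_n\to\xi_0$. Its $z_1$ component has amplitude $-\hat\varpi(s_n)\Theta(s_n)$, which is nonzero for large $n$.

Take the real part of a small complex multiple of this mode, chosen so that $z_1(0)\ne0$ and all queues are positive on $(-\infty,0]$. It solves the nonlinear dynamics on that half-line, and it tends to the saddle point as $t\to-\infty$. Its past at very negative times provides the required initial data, with $c=|z_1(0)|$. ∎

*Remark 2:* The existence of growing modes only uses that $\Psi$ and $\Theta$ are analytic for small $s$ in the right half-plane, and that $\Psi(s)/s$ and $\Theta(s)/s$ have positive limits. It therefore also holds for the plain gradient law, for prices with an added proportional term, and for phase-lead designs like [26] with one integrator per node. Different parameters at the two ends of the chain only change two factors that tend to the identity. The theorem does not exclude gains that depend on $n$ or on time, or the exchange of additional signals.

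Conditions for exponential stability are raised as an open question in [2]. Among averaging rules, exponential convergence is incompatible with a delay margin that is uniform over networks.

*Corollary 9:* Apply (7a) and (25) to the unconstrained scalar problem $\min x^2/2$, with past $x\equiv1$. If $x(t)$ is integrable on $[0,\infty)$, in particular if it decays exponentially, then the conclusion of Theorem 8 holds for this rule.

*Proof:* Here $x=\rho z/(1+\rho)$, and this renewal equation has a nonnegative solution. Tonelli's theorem applied to (25) gives $\int_0^\infty z=\bar h+\int_0^\infty x$. Hence $\bar h=\rho^{-1}\int_0^\infty x<\infty$. ∎

## V. Application example

We consider the load balancing program of [7], with the fluid queues of [2]. Dispatcher $i$ splits an arrival rate $\lambda_i$ among a set $S_i$ of server pools, at a unit cost $\omega_{il}$ for pool $l$. Pool $l$ has capacity $c_l$ and serves $N_l\ge1$ dispatchers. The problem is

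$$\text{minimize }\sum_{i,l}\omega_{il}x_{il},\quad\text{subject to }x_i\in\Delta_i,\quad\sum_ix_{il}\le c_l,$$

where $\Delta_i$ is the simplex of rates on $S_i$ with sum $\lambda_i$. Suppose that some routing leaves every pool strictly below capacity. Including the indicator of $\Delta_i$ in $f_i$, assumptions (A1)–(A3) hold with $a_{li}=1$ for $l\in S_i$ and $a_{li}=0$ otherwise.

Work reaches a pool after a constant transport or setup time $d^f_{li}\le\tau_i$. The backlog $Q_l$ at pool $l$ obeys

$$\dot Q_l=\Big[\sum_ix_{il}(t-d^f_{li})-c_l\Big]^+_{Q_l}.$$

Pools report $\nu_l=Q_l/N_l$ on any schedule, provided the report $p_{li}$ held by dispatcher $i$ is never older than $\tau_i$. The dispatcher runs (7b) and routes according to

$$x_i=\operatorname{proj}_{\Delta_i}\Big(z_i-\frac{\varepsilon}{\tau_i|S_i|}\big(\omega_{il}+p_{li}\big)_{l\in S_i}\Big).$$

These choices satisfy (8). By Theorem 7, the routing converges to an exact optimum and the backlogs stay bounded, on every compatibility graph with such a strictly feasible routing. The feedback comes from the physical backlogs, and no dispatcher needs the network size or the delays of the others.

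## VI. Conclusion

For solvable separable convex programs with Lipschitz inequality constraints and a Slater point, one fractional term makes the proximal saddle point dynamics converge under arbitrary bounded delays, with constant local gains. No averaging rule of finite mean age has a delay margin uniform over networks. Within that class of rules, robustness therefore requires giving up exponential convergence.

Several questions remain. We have not optimized $\varepsilon$, and the value given by the proof is conservative. Coupling equality constraints are excluded by (A3). When $\mathcal N^*$ is not a singleton, we have only shown that the multipliers approach this set. It would also be useful to know how well a finite sum of exponentials can replace the fractional kernel on networks of a given size.

## Appendix: Proof of Proposition 2

*Proof:* Both systems have the form

$$\dot z_i+\tau_i^{\alpha-1}D^\alpha z_i=\varphi_i,\qquad\dot\nu_l=[\beta_l]^+_{\nu_l}.$$

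For given locally bounded $(\varphi,\beta)$, the unique solution is

$$z_i=z_i^0+\psi(\cdot/\tau_i)*\varphi_i,\qquad\nu_l(t)=\max\Big\{\nu_l(0)+\int_0^t\beta_l,\ \max_{0\le h\le t}\int_h^t\beta_l\Big\}, \tag{28}$$

and it is locally Lipschitz. The first formula is (10). The second is the usual reflection formula. Almost everywhere its derivative is at least $\beta_l$, equals $\beta_l$ where $\nu_l>0$, and is zero where $\nu_l=0$. It is the only solution because the distance between two solutions cannot increase.

Changing $(\varphi,\beta)$ changes (28) at time $t$ by at most a constant times the $L^1(0,t)$ norm of the change. For a continuous path $w$ with $\nu\ge0$, the pair $(\varphi,\beta)$ defined by (7) or (11) is measurable and locally bounded. By (5) and (A2), its value at time $t$ is globally Lipschitz in $w|_{[0,t]}$ and in the initial data, for the supremum norm. The Lipschitz constant does not depend on the delays.

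Thus (28) defines a map $\mathcal T$ on continuous paths with

$$|\mathcal Tw(t)-\mathcal Tw'(t)|\le C\int_0^t\max_{[0,h]}|w-w'|\,dh.$$

Picard iteration gives a unique fixed point on every bounded interval. Gronwall's inequality gives the stated dependence on the initial data. ∎
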